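# How Fast Can Optimal Auctions Be Learned? Minimax Rates for Smooth Correlated Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a revenue-optimal auction can be learned from $n$ samples when $k$ additive bidders have correlated values for $m$ items and the joint density has smoothness $\alpha$. The learned auction must be exactly truthful in dominant strategies, and it competes with all such auctions. For every $k$, $m$ and $\alpha>0$ we find the minimax regret up to constant factors. The rate has a phase transition at $(m-2)\alpha=(k-1)m$, where it equals $n^{-1/m}\sqrt{\log n}$. In particular, selling two items to one buyer with a bounded density requires $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ samples. The critical rate follows from a decomposition of payment rules into affine images of Lipschitz functions.

**Keywords:** auction learning, minimax rates, correlated values, density estimation, convex functions.

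## 1 Introduction

Optimal auctions for several items are rarely known in closed form, and they are increasingly fitted to data (Dütting et al., 2019). How much revenue must be lost in doing so is a basic statistical question.

A seller has $m$ items and faces $k$ additive bidders. Bidder $i$ has a value vector $x_i\in[0,1]^m$. The profile has a joint density $f$, which may correlate both items and bidders. A seller who knows $f$ solves
$$
\mathrm{OPT}(f)=\sup_M \mathrm{Rev}_f(M),\qquad \mathrm{Rev}_f(M)=\sum_{i=1}^k\int p_i f ,
$$
where $M$ ranges over all truthful auctions and $p_i$ is the payment of bidder $i$. A seller who sees only $n$ independent profiles chooses a truthful auction $\hat M$ from them. The minimax regret over a class $\mathcal F$ of densities is
$$
\mathfrak R_n(\mathcal F)=\inf_{\hat M}\sup_{f\in\mathcal F}\mathbb E\big[\mathrm{OPT}(f)-\mathrm{Rev}_f(\hat M)\big].
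$$

For one item and independent bidders, the sample complexity is known up to logarithms (Cole and Roughgarden, 2014; Guo et al., 2019). For several independent items, Gonczarowski and Weinberg (2021) prove polynomial bounds, with only approximate truthfulness when $k\ge2$. Guo et al. (2021) obtain regret of order $n^{-1/4}$ for one buyer. They point out that their discretization does not give exactly truthful auctions for several bidders with continuous values. Teng and Wang (2025) give nearly tight bounds for the restricted class of item prices.

Less is known under correlation. The sample complexity is exponential in $m$ (Dughmi et al., 2014), although graphical structure can reduce it (Brustle et al., 2020). For smooth $f$, one can estimate the density in total variation and optimize against the estimate. This gives regret $n^{-\alpha/(2\alpha+km)}$, and we know of no better bound in this setting. We show that it is never optimal, and we find the optimal rate. Our results are statistical: $k$ and $m$ are fixed, and we make no claim about computation.

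### 1.1 Contributions

Let $\mathcal C^\alpha(L)$ be the class of $\alpha$-smooth densities in Definition 2.

**The minimax rate.** For all $k,m\ge1$, all $\alpha>0$ and every large enough constant $L$, we prove that $\mathfrak R_n(\mathcal C^\alpha(L))\asymp r_n$, where
$$
r_n=\begin{cases}
n^{-\frac{\alpha}{2\alpha+(k-1)m}}, & (m-2)\alpha<(k-1)m,\\[2pt]
n^{-\frac1m}\sqrt{\log n}, & (m-2)\alpha=(k-1)m,\\[2pt]
n^{-\frac{\alpha+1}{2\alpha+km}}, & (m-2)\alpha>(k-1)m.
\end{cases}\tag{1.1}
$$
We call the middle case *critical*. The upper bounds are Theorems 2.1 and 3.2, and the lower bound is Theorem 2.2.

**Two items cost a logarithm.** One buyer with two items is critical for every $\alpha$. The minimax regret is $\sqrt{\log n/n}$ over bounded densities, and no finite amount of smoothness improves it. The rate $n^{-1/2}$ for one item therefore does not extend to two correlated items.

**A structure theorem for payment rules.** For two items, the entropy integral gives a factor $\log n$. We reach $\sqrt{\log n}$ by showing that the revenue error of every menu is controlled by errors against Lipschitz functions on polynomially many parallelepipeds (Theorem 3.1).

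### 1.2 Preliminaries

Put $d=km$ and $d'=d-m$. Once a bidder is fixed, we write a profile as $(x,z)$, where $x\in[0,1]^m$ is that bidder's value and $z\in[0,1]^{d'}$ lists the others. The samples are $(X_s,Z_s)$ for $s\le n$. When $d'=0$, integration in $z$ means evaluation, and kernels and bumps in $z$ equal $1$.

Constants $c,C>0$ depend only on $k,m,\alpha,L$, and $\asymp$ means equality up to such constants. We take $n$ sufficiently large. Throughout, $\gamma$ denotes a family of independent standard Gaussians.

**Definition 1 (Truthful auction).** An auction consists of Borel allocation rules $q_i:[0,1]^d\to[0,1]^m$ with $\sum_iq_i\le\mathbf 1$, and Borel payments $p_i\ge0$. It is *truthful* if, for every bidder $i$ and all $x,y,z$,
$$
x\cdot q_i(x,z)-p_i(x,z)\ \ge\ \max\{0,\ x\cdot q_i(y,z)-p_i(y,z)\}.
$$

**Definition 2 (Smooth densities).** A density $f\le L$ on $[0,1]^d$ belongs to $\mathcal C^\alpha(L)$ if, on every subcube of side $h$, it is uniformly within $Lh^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$.

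This is the usual Hölder class for noninteger $\alpha$ and the Zygmund class for integer $\alpha$.

Let $\mathcal P$ be the set of truthful payment rules for a single bidder, identified up to null sets. Then $p_i(\cdot,z)\in\mathcal P$ for every truthful auction and every $z$. Define
$$
\mathrm{OPT}_1(g)=\sup_{p\in\mathcal P}\langle p,g\rangle,\qquad \|g\|_{\mathcal P}=\sup_{p\in\mathcal P}|\langle p,g\rangle|,\qquad \mathcal Du=x\cdot\nabla u-u .
$$

We use the standard description of $\mathcal P$ (Rochet, 1987). The utility $u(x)=\sup_y\{x\cdot q(y)-p(y)\}$ is convex, nondecreasing and $\sqrt m$-Lipschitz on $\mathbb R^m$, with $u(0)=0$. On the cube, $q$ is a subgradient of $u$, so $p=\mathcal Du$ almost everywhere and $0\le p\le m$. Conversely, if $u$ is convex on the cube, has subgradients in $[0,1]^m$ and satisfies $u(0)=0$, then $\mathcal Du\in\mathcal P$.

For dyadic $h$, let $\Pi_h$ be the orthogonal projection, in $x$, onto piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on the grid of side $h$. Its kernel is bounded by $Ch^{-m}$ and vanishes unless both arguments lie in the same cube. Hence $\Pi_h$ is bounded on $L^1$ and $L^\infty$, and $\|f-\Pi_hf\|_\infty\le Ch^\alpha$. Let $\Pi'_t$ be the analogous projection in $z$.

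## 2 Learning auctions from smoothed samples

### 2.1 An oracle inequality

Maximizing the sample revenue can fail completely when $k\ge2$. Take any truthful auction and shut out each bidder unless the other bids coincide with an observed profile. The result is truthful and has the same sample revenue, but its expected revenue is zero.

We instead evaluate each bidder's payment against a bounded estimate $\hat f_i$ of $f$. Let $\hat M$ maximize $\sum_i\int p_i\hat f_i$ to within $1/n$. To make the choice measurable, take the first such auction in a countable list whose payments are dense in $L^1$.

**Lemma 2.1 (Oracle inequality).**
$$
\mathrm{OPT}(f)-\mathrm{Rev}_f(\hat M)\le2\sum_{i=1}^k\int\|(\hat f_i-f)(\cdot,z)\|_{\mathcal P}\,dz+\frac1n .
$$

It therefore suffices to fix a bidder, drop the index $i$, and bound $\mathbb E\|(\hat f-f)(\cdot,z)\|_{\mathcal P}$ uniformly in $z$.

### 2.2 Payments have one derivative: the noncritical upper bound

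Truthfulness forces a payment to be regular in $x$, although it can be arbitrarily rough in $z$.

**Lemma 2.2.** (a) Every $p\in\mathcal P$ satisfies $\|p-\Pi_hp\|_1\le Ch$.

(b) Let $\xi$ be a centered Gaussian function in a space of dimension at most $N$, where $N\ge2$. Suppose $\operatorname{Var}\langle\varphi,\xi\rangle\le\|\varphi\|_2^2$ for all $\varphi$. Then $\mathbb E\|\xi\|_{\mathcal P}\le Cw_m(N)$, where $w_1(N)=1$, $w_2(N)=\log N$, and $w_m(N)=N^{1/2-1/m}$ for $m\ge3$.

We pair each scale $h$ in $x$ with its own bandwidth in $z$. For $h\ge n^{-1/m}$, let $t(h)$ be the smallest integer power of $2$ that is at least $(nh^m)^{-1/(2\alpha+d')}$. Put
$$
\beta=\frac{\alpha}{2\alpha+d'},\qquad \epsilon(h)=n^{-\beta}h^{1-m\beta}.
$$
Then
$$
t(h)^\alpha\asymp\big(nh^mt(h)^{d'}\big)^{-1/2}\asymp\epsilon(h)/h.\tag{2.1}
$$
Let $J=\lfloor\log_2n/(2\alpha+d)\rfloor$, $h_j=2^{-j}$ and $t_j=t(h_j)$. For $j\le J$ we have $t_j\le h_J$. Also,
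$$
\epsilon(h_J)\asymp h_J^{\alpha+1}\asymp n^{-(\alpha+1)/(2\alpha+d)}.
$$
With $P_0=\Pi_1$ and $P_j=\Pi_{h_j}-\Pi_{h_{j-1}}$, define
$$
\hat f(x,z)=\frac1n\sum_{s=1}^n\sum_{j=0}^JP_j(x,X_s)\,\Pi'_{t_j}(z,Z_s).\tag{2.2}
$$

**Theorem 2.1 (Noncritical upper bound).** If $(m-2)\alpha\ne(k-1)m$, the auction built from (2.2) has expected regret at most $Cr_n$ for every $f\in\mathcal C^\alpha(L)$.

**Remark 2.1.** The three cases of (1.1) are $m\beta<1$, $m\beta=1$ and $m\beta>1$. Menu features of size $h$ cost $\epsilon(h)$ in revenue. Thus the coarsest scale dominates in the first case and the finest scale dominates in the third.

The bias bound for a truncated series, which collects the smoothness of both the density and the test function, follows Liang (2017). See Singh et al. (2018) for sharp rates under such losses.

### 2.3 Minimax lower bound

**Theorem 2.2 (Lower bound).** There is $L_0=L_0(k,m,\alpha)$ such that $\mathfrak R_n(\mathcal C^\alpha(L))\ge cr_n$ for all $L\ge L_0$, in all three cases of (1.1).

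The optimal auction for our hard instances is not known explicitly. The next lemma avoids the need for it by adapting the exclusion argument of Armstrong (1996). Fix bidder 1, and put $\tau=1/(4m^2)$ and $\mathcal Z=[0,\tau]^{d'}$.

**Lemma 2.3 (Reduction to one bidder).** Suppose $\frac12f_0(x)\le f(x,z)\le\frac32f_0(x)$ for a bounded density $f_0$. Then every truthful $M$ satisfies
$$
\mathrm{OPT}(f)-\mathrm{Rev}_f(M)\ge\int_{\mathcal Z}\Big[\mathrm{OPT}_1(f(\cdot,z))-\langle p_1(\cdot,z),f(\cdot,z)\rangle\Big]dz .
$$

The second lemma supplies a smooth density with many optimal menus. Here $W^{2,q}$ is the Sobolev space on $\mathbb R^m$.

**Lemma 2.4 (Many optimal menus).** There are a $C^\infty$ density $f_0$ on $[0,1]^m$, a rule $p_0\in\mathcal P$ and a ball $B_0\subset(0,1)^m$ with the following properties. On $B_0$ we have $f_0\ge c$ and $|x|\ge c$. If $v$ is supported in $B_0$ and $\|v\|_{W^{2,\infty}}\le c$, then
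$$
p_0+\mathcal Dv\in\mathcal P\quad\text{and}\quad\langle p_0+\mathcal Dv,f_0\rangle=\mathrm{OPT}_1(f_0).
$$

## 3 The critical case

In the critical case $m\ge2$, and each of about $\log n$ scales costs $n^{-1/m}$. We must show that these costs add in squares. For Lipschitz test functions, this is the phenomenon behind the matching theorem of Ajtai, Komlós and Tusnády (1984). Payment rules jump, so a further argument is needed.

### 3.1 A structure theorem for payment rules

Let $(e_\omega)_{\omega\in\mathbb N_0^m}$ be the orthonormal cosine basis of $L^2([-1,1]^m)$. Extend all functions by zero. For an invertible affine map $T$, let $|T|$ be the absolute value of its determinant, and put
$$
e_{T,\omega}=|T|^{-1}e_\omega\circ T^{-1},\qquad A_{T,l}\,g=\big(\langle g,e_{T,\omega}\rangle\big)_{|\omega|_\infty<2^l},\qquad h_{T,l}=2^{-l}|T|^{1/m}.
$$
For fixed $T$, the functions $e_{T,\omega}$ are orthogonal, with $\|e_{T,\omega}\|_2^2=1/|T|$ and $|e_{T,\omega}|\le C/|T|$. By Bessel's inequality,
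$$
|A_{T,l}\,g|^2\le\int_{[-1,1]^m}g(Ty)^2\,dy.\tag{3.1}
$$

**Theorem 3.1.** Let $m\ge2$ and $0<\delta\le1$. There is a family $\mathcal T_\delta$ of at most $C\delta^{-2m}$ affine maps, each with $\delta^m\le|T|\le C$, such that every bounded $g$ on $[0,1]^m$ satisfies
$$
\|g\|_{\mathcal P}\le C\max_{T\in\mathcal T_\delta}\Big(\sum_{l\ge0:\ h_{T,l}\ge\delta}h_{T,l}^2\,|A_{T,l}\,g|^2\Big)^{1/2}+C\delta\|g\|_\infty .
$$

### 3.2 The critical upper bound

Take $\delta=n^{-1/m}\sqrt{\log n}$. For $T\in\mathcal T_\delta$ and $h_{T,l}\ge\delta$, set
$$
\hat A_{T,l}(z)=\frac1n\sum_{s=1}^n\big(e_{T,\omega}(X_s)\big)_{|\omega|_\infty<2^l}\ \Pi'_{t(h_{T,l})}(z,Z_s),
$$
$$
D_z(g)=\max_{T\in\mathcal T_\delta}\Big(\sum_{l:\ h_{T,l}\ge\delta}h_{T,l}^2\,|A_{T,l}\,g-\hat A_{T,l}(z)|^2\Big)^{1/2}.
$$
Let $\hat f(\cdot,z)$ minimize $D_z(g)$ to within $1/n$ over $0\le g\le L$. As before, we choose from a countable $L^1$-dense list.

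**Theorem 3.2 (Critical upper bound).** If $(m-2)\alpha=(k-1)m$, the auction built from this estimate has expected regret at most $Cn^{-1/m}\sqrt{\log n}$ for every $f\in\mathcal C^\alpha(L)$. When $(k,m)=(1,2)$, it suffices that $f\le L$.

Together with Theorem 2.2, this gives the following.

**Corollary 3.1 (Two items).** For one buyer, two items and the class of densities bounded by a large enough constant, $\mathfrak R_n\asymp\sqrt{\log n/n}$.

**Remark 3.1.** The lower bound also applies to the class of all distributions on the square. We do not prove the matching upper bound for singular distributions.

## 4 Technical Proofs

**Proof of Lemma 2.1.** Since $p_i(\cdot,z)\in\mathcal P$, every truthful $M$ satisfies
$$
\Big|\sum_i\int p_i\hat f_i-\mathrm{Rev}_f(M)\Big|\le\sum_i\int\|(\hat f_i-f)(\cdot,z)\|_{\mathcal P}\,dz.
$$
Apply this to $\hat M$ and to an arbitrary competitor. ∎

**Proof of Lemma 2.2.** By mollification, we may prove the deterministic inequalities for smooth utilities. Convexity gives $|\nabla^2u|\le\Delta u$, and the divergence theorem gives $\int_{[0,1]^m}\Delta u\le C$.

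(a) Since $\nabla\mathcal Du=(\nabla^2u)x$, we have $\|\nabla p\|_1\le C$. By the Poincaré inequality, $p$ is within $Ch$ in $L^1$ of a function that is constant on grid cubes. The projection $\Pi_h$ fixes that function and is bounded on $L^1$.

(b) Let $w$ be the difference of two utilities. As in Chazal et al. (2010), integration by parts on the cube gives
$$
\int|\nabla w|^2=\int_{\partial[0,1]^m}w\,\partial_\nu w-\int w\,\Delta w\le C\|w\|_\infty .
$$
Uniformly bounded, uniformly Lipschitz convex functions on the cube have sup-norm entropy at most $C\eta^{-m/2}$ at scale $\eta$ (Bronshtein, 1976). Hence $\mathcal P$ has $L^2$ entropy at most $C\eta^{-m}$.

We have $0\in\mathcal P$ and $\mathbb E\|\xi\|_2\le\sqrt N$. Dudley's chaining, stopped at scale $\delta$, therefore gives
$$
\mathbb E\|\xi\|_{\mathcal P}\le C\delta\sqrt N+C\int_{\delta/2}^m\eta^{-m/2}\,d\eta .
$$
Take $\delta=N^{-1/m}$. ∎

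**Proof of Theorem 2.1.** Fix $z$. The bias is
$$
f-\mathbb E\hat f=(I-\Pi_{h_J})f+\sum_{j\le J}P_j(I-\Pi'_{t_j})f .
$$
Pair this with $p\in\mathcal P$. The first term equals $\langle(I-\Pi_{h_J})p,(I-\Pi_{h_J})f\rangle$, and the $j$th summand equals $\langle P_jp,(I-\Pi'_{t_j})f\rangle$. Lemma 2.2(a) and (2.1) give
$$
\|(f-\mathbb E\hat f)(\cdot,z)\|_{\mathcal P}\le Ch_J^{1+\alpha}+C\sum_{j\le J}h_jt_j^\alpha\le C\sum_{j\le J}\epsilon(h_j).
$$
Since $m\beta\ne1$, this geometric sum is at most $Cr_n$.

By symmetrization, the stochastic error at level $j$ is at most $Cn^{-1}\mathbb E\|\xi\|_{\mathcal P}$, where
$$
\xi=\sum_s\gamma_s\,\Pi'_{t_j}(z,Z_s)\,P_j(\cdot,X_s).
$$
Let $n^*$ be the largest number of samples in a grid box with sides $h_j$ in $x$ and $t_j$ in $z$. We have $nh_j^mt_j^{d'}\ge ch_J^{-2\alpha}$, which grows as a power of $n$. Chernoff's bound therefore gives $\mathbb En^*\le Cnh_j^mt_j^{d'}$.

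On each grid cube $Q$ we have $\sup_Q(P_j\varphi)^2\le Ch_j^{-m}\int_Q(P_j\varphi)^2$. So, given the data,
$$
\operatorname{Var}\langle\varphi,\xi\rangle\le Cn^*t_j^{-2d'}h_j^{-m}\|\varphi\|_2^2 .
$$
Also, $\xi$ lies in a space of dimension at most $Ch_j^{-m}$. By Lemma 2.2(b), level $j$ contributes at most
$$
C(nt_j^{d'})^{-1/2}\,w_m(Ch_j^{-m})\ \asymp\ n^{-\beta}h_j^{m(1/2-\beta)}\,w_m(Ch_j^{-m}).
$$

There are three noncritical situations.

- If $m\ge3$, this is at most $C\epsilon(h_j)$, and we sum as for the bias.
- If $m\le2$ and $k\ge2$, then $\beta<1/2$ and the sum over $j$ is at most $Cn^{-\beta}$.
- If $k=m=1$, the kernel in (2.2) telescopes to $\Pi_{h_J}$. The same argument, applied once to $\Pi_{h_J}$, gives $Cn^{-1/2}$.

Lemma 2.1 completes the proof. ∎

**Proof of Lemma 2.3.** For $k=1$ the claim is an identity. Otherwise, fix a bidder $i\ge2$ and the other bids. Let $u$ be the utility of bidder $i$, and put
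$$
a=u(\tau\mathbf 1),\qquad K=\{y\in[0,1]^m:u(y)\le a\}\supset[0,\tau]^m.
$$
Give the types in $K$ nothing at no charge, and charge all other types an extra $a$. The new utility is $(u-a)_+$. The auction remains feasible and truthful, and the rules of the other bidders are unchanged.

We check that revenue does not decrease. Since $\nabla u=0$ almost everywhere on $\{u=a\}$,
$$
\int_Kp_i\le\int_Ky\cdot\nabla u=-\int_{[0,1]^m}y\cdot\nabla(a-u)_+\le m\int_{[0,1]^m}(a-u)_+\le ma|K| .
$$
If $a=0$, nothing is lost. If $a>0$, the allocation $q$ at $\tau\mathbf 1$ is nonzero, and $q\cdot y\le\tau|q|_1$ on $K$. For a largest coordinate $q_j$, this gives $y_j\le m\tau$ on $K$, so $|K|\le m\tau$. The change in revenue is then at least
$$
af_0(x_1)\big[\tfrac12(1-m\tau)-\tfrac32m^2\tau\big]\ge0 .
$$

Make this change for every $i\ge2$. Afterwards these bidders receive nothing when $z\in\mathcal Z$. For each such $z$ we may therefore replace the rule of bidder 1 by any truthful single-bidder rule. Choose one that is arbitrarily close to optimal for $f(\cdot,z)$, measurably from a countable dense list. ∎

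**Proof of Lemma 2.4.** Take a smooth nondecreasing $H$ with $H(y)\le y$, such that $H=0$ on $[0,\frac13]$, $H(y)=y$ on $[\frac38,\frac34]$, and $H=1$ on $[2,\infty)$. Define a random radius $R$ by $\mathbb P(R>t)=H(1/(4t))$. Then $t\,\mathbb P(R>t)\le\frac14$, with equality on $[\frac13,\frac23]$.

Let $W$ be independent of $R$ and uniform on $\{w\ge0:|w|_1=1\}$. Let $f_0$ be the density of $RW$. It is a smooth function of $|x|_1$, and it is positive when $|x|_1\in[\frac13,\frac23]$.

For any utility $u$, the function $r\mapsto u(rw)$ is convex with slopes in $[0,1]$. So $u(rw)=\int(r-t)_+\,d\lambda_w(t)$ for a measure $\lambda_w$ of mass at most one. For almost every $r$, the payment at $rw$ is $\int t\,\mathbf 1\{t<r\}\,d\lambda_w(t)$. The revenue is therefore
$$
\mathbb E\int t\,\mathbb P(R>t)\,d\lambda_W(t)\le\tfrac14 .
$$
Equality holds if every $\lambda_w$ is a probability measure on $[\frac13,\frac23]$.

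Put $\eta=1/(12(m+2))$ and $\sigma(x)=|x|_1-\frac12$. Take $B_0$ inside $\{|\sigma|<\eta\}$, and define
$$
u_v=\max\big\{0,\ \sigma,\ \tfrac12\sigma+\eta(1+|x|^2)+v\big\}.
$$
For $v$ as in the statement, with $c$ small, all three functions are convex on the cube with gradients in $[0,1]^m$. The third is the largest on $B_0$, so $u_v=u_0+v$. Moreover $u_v=\sigma_+$ wherever $|\sigma|\ge\frac16$. Hence $u_v$ meets the equality condition. Take $p_0=\mathcal Du_0$. ∎

**Proof of Theorem 2.2.** Let $\kappa>0$ be a small constant. The other constants in this proof do not depend on it.

*Step 1: the prior.* Take a compactly supported wavelet $\psi\in C^{\lfloor\alpha\rfloor+3}(\mathbb R^m)$ with $|\psi|\le1$ and $\int\psi=0$, such that the functions $\psi_{j\mu}=\psi(2^j\cdot-\mu)$ are orthogonal (Daubechies, 1988). Let $j_0$ be a large constant. For each $j\ge j_0$, keep $\asymp2^{jm}$ translates with disjoint supports in the ball concentric with $B_0$ of half the radius.

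Fix a nonzero bump $b\in C_c^\infty((0,1)^{d'})$ with $0\le b\le1$. Let $b_{j\nu}$ be its rescaled copies on the $t_j^{-d'}$ congruent subcubes of $\mathcal Z$.

In the three cases of (1.1), let $\mathcal J$ be $\{j_0\}$, $\{j_0,\dots,J\}$ and $\{J\}$ respectively. In each case $\epsilon=\epsilon(h_j)$ is the same for all $j\in\mathcal J$, and $\epsilon\sqrt{|\mathcal J|}\asymp r_n$. For $\lambda=(j,\mu,\nu)$ with $j\in\mathcal J$, put
$$
\phi_\lambda(x,z)=\kappa\epsilon\,2^j\psi_{j\mu}(x)b_{j\nu}(z),\qquad f_\theta(x,z)=f_0(x)+\sum_\lambda\theta_\lambda\phi_\lambda(x,z).
$$
The $\theta_\lambda$ are independent and uniform on $[-1,1]$.

The $\phi_\lambda$ are orthogonal and integrate to zero. By (2.1),
$$
|\phi_\lambda|\le C\kappa t_j^\alpha,\qquad n\|\phi_\lambda\|_2^2\le C\kappa^2.\tag{4.1}
$$
Since $t_j\le h_j$, the level-$j$ part of $f_\theta$ has derivatives of order $r=\lfloor\alpha\rfloor+1$ bounded by $C\kappa t_j^{\alpha-r}$.

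On a cube of side $h$, approximate the levels with $t_j\le h$ by zero and the others by Taylor polynomials. The $t_j$ are comparable to a geometric sequence, so the error is at most
$$
C\kappa\sum_{t_j\le h}t_j^\alpha+C\kappa\sum_{t_j>h}h^rt_j^{\alpha-r}\le C\kappa h^\alpha .
$$
Thus $f_\theta\in\mathcal C^\alpha(L_0)$ for a suitable $L_0$, and Lemma 2.3 applies when $\kappa$ is small.

*Step 2: the gain from knowing $\theta$.* This step adapts the Lipschitz truncation method for matching lower bounds (Ambrosio et al., 2019; Bobkov and Ledoux, 2021). Let $z$ be uniform on $\mathcal Z$, and write $f_\theta(\cdot,z)=f_0+\kappa\epsilon\,\xi_z$. Define $F(v)=\langle\mathcal Dv,\xi_z\rangle$, and let $\|F\|_q$ be its norm as a functional on $W^{2,q}$.

Multiplying $v$ by a fixed cutoff that is supported in $B_0$ and equals one near the smaller ball does not change $F(v)$. Since $\mathbb E\langle p_0,\xi_z\rangle=0$, Lemma 2.4 gives
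$$
\mathbb E\,\mathrm{OPT}_1(f_\theta(\cdot,z))\ge\mathrm{OPT}_1(f_0)+c\kappa\epsilon\,\mathbb E\|F\|_\infty .
$$

By the Poincaré inequality, $|\langle\mathcal Dv,\psi_{j\mu}\rangle|\le C2^{-j-jm/2}\|v\|_{W^{2,2}}$. The dual of $W^{2,2}$ is a Hilbert space, and the $\theta_\lambda$ are independent and centered. Hence $\mathbb E\|F\|_2^2\le C|\mathcal J|$.

The adjoint of $\mathcal D$ is $\mathcal D^*g=-x\cdot\nabla g-(m+1)g$. Consider
$$
v=\sum_\lambda\theta_\lambda\,b_{j\nu}(z)\,2^{-3j}\,\mathcal D^*\psi_{j\mu}.
$$
Each summand is bounded in $W^{2,\infty}$, and at each point at most $|\mathcal J|$ summands contribute. Therefore $\mathbb E\|v\|_{W^{2,4}}^4\le C|\mathcal J|^2$.

We have $\min_{|w|=1}\|w\cdot\nabla\psi\|_2>0$. On the support of $\psi_{j\mu}$, the point $x$ satisfies $|x|\ge c$ and varies by at most $C2^{-j}$. So $\|\mathcal D^*\psi_{j\mu}\|_2^2\ge c2^{2j-jm}$ for $j\ge j_0$, and
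$$
\mathbb EF(v)=\tfrac13\sum_\lambda\mathbb E[b_{j\nu}(z)^2]\,2^{-2j}\|\mathcal D^*\psi_{j\mu}\|_2^2\ge c|\mathcal J| .
$$

We use the interpolation identity $(W^{2,2},W^{2,\infty})_{1/2,4}=W^{2,4}$ (DeVore and Scherer, 1979). It implies that for each $t>0$ we can write $v=v'+v''$ with
$$
\|v'\|_{W^{2,2}}+t\|v''\|_{W^{2,\infty}}\le C\sqrt t\,\|v\|_{W^{2,4}}.
$$
Optimizing $t$ gives $|F(v)|\le C\|F\|_\infty^{1/2}\|F\|_2^{1/2}\|v\|_{W^{2,4}}$. By Hölder's inequality,
$$
c|\mathcal J|\le C(\mathbb E\|F\|_\infty)^{1/2}|\mathcal J|^{1/4}|\mathcal J|^{1/2}.
$$
Thus $\mathbb E\|F\|_\infty\ge c\sqrt{|\mathcal J|}$, and
$$
\mathbb E\int_{\mathcal Z}\mathrm{OPT}_1(f_\theta(\cdot,z))\,dz\ge|\mathcal Z|\,\mathrm{OPT}_1(f_0)+c\kappa r_n.\tag{4.2}
$$

*Step 3: a Gaussian width.* Define the seminorm
$$
\mathcal N(y)=\int_{\mathcal Z}\Big\|\sum_\lambda y_\lambda\phi_\lambda(\cdot,z)\Big\|_{\mathcal P}\,dz.
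$$
We claim that $\mathbb E\mathcal N(\gamma)\le C\kappa r_n$. It suffices to show $\mathbb E\|\xi\|_{\mathcal P}\le C\sqrt{|\mathcal J|}$ for
$$
\xi=\sum_{j\in\mathcal J}a_j2^j\sum_\mu\gamma_{j\mu}\psi_{j\mu},\qquad 0\le a_j\le1 .
$$
For $\mathcal J=\{j_0\}$ the sum has a bounded number of terms. For $\mathcal J=\{J\}$ we have $m\ge3$, the covariance is at most $C2^{J(2-m)}I$, and the dimension is at most $C2^{Jm}$. Lemma 2.2(b) then gives the claim.

In the critical case we apply Theorem 3.1, proved independently below, with $\delta=1/n$. The remainder satisfies $\delta\,\mathbb E\|\xi\|_\infty\le C$. For $h>0$, split $\xi=\xi'+\xi''$, where $\xi'$ contains the levels with $2^j\le1/h$. Since $m\ge2$,
$$
\mathbb E\xi'(x)^2\le Ch^{-2},\qquad \operatorname{Var}\langle\varphi,\xi''\rangle\le Ch^{m-2}\|\varphi\|_2^2 .
$$
Taking $h=h_{T,l}$ and using (3.1) gives
$$
\mathbb E|A_{T,l}\xi|^2\le Ch^{-2}+C2^{lm}h^{m-2}/|T|\le Ch_{T,l}^{-2}.
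$$
Taking $h=|T|^{1/m}$ instead gives $\operatorname{Var}(w\cdot A_{T,l}\xi)\le C|T|^{-2/m}$ for every unit vector $w$.

So the Gaussian vector $(h_{T,l}A_{T,l}\xi)_{l:\,h_{T,l}\ge\delta}$ has expected squared norm at most $C\log n$. Its standard deviation in any direction is at most $C\sum_l2^{-l}\le C$. By Gaussian concentration, the expected maximum of its norm over the $Cn^{2m}$ maps is at most $C\sqrt{\log n}$. This proves the claim.

*Step 4: the gain available to a learner.* We use integration by parts against the prior, as in the score attack of Cai et al. (2023). For smooth $G$,
$$
\mathbb E[\theta_\lambda G(\theta)]=\mathbb E\big[\tfrac12(1-\theta_\lambda^2)\,\partial_\lambda G(\theta)\big].
$$
Let $\hat p_1$ be the payment rule of bidder 1 in any learned auction. Apply the identity to $G(\theta)=\mathbb E_\theta\langle\hat p_1,\phi_\lambda\rangle$, which is a polynomial in $\theta$, and sum over $\lambda$. This gives
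$$
\mathbb E\langle\hat p_1,f_\theta-f_0\rangle=\mathbb E\sum_\lambda\langle\hat p_1,\phi_\lambda\rangle\sum_sY_{s,\lambda}\le\mathbb E\,\mathcal N\Big(\sum_sY_s\Big),
$$
where
$$
Y_{s,\lambda}=\frac{1-\theta_\lambda^2}{2}\cdot\frac{\phi_\lambda(X_s,Z_s)}{f_\theta(X_s,Z_s)}.
$$
Given $\theta$, the vectors $Y_s$ are independent and centered, and their dimension is polynomial in $n$. Orthogonality and (4.1) give
$$
\Big\|\sum_s\mathbb E_\theta Y_sY_s^\top\Big\|\le C\kappa^2,\qquad |Y_s|^2\le C\kappa^2h_J^{2\alpha}.
$$
By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), $\mathbb E_\theta\|\sum_sY_sY_s^\top\|$ is at most $e-1$ times the first bound, plus the second bound times the logarithm of the dimension. So it is at most $C\kappa^2$.

Symmetrization and comparison of Gaussian covariances now yield
$$
\mathbb E\,\mathcal N\Big(\sum_sY_s\Big)\le C\,\mathbb E\,\mathcal N\Big(\sum_s\gamma_sY_s\Big)\le C\,\mathbb E\Big\|\sum_sY_sY_s^\top\Big\|^{1/2}\,\mathbb E\mathcal N(\gamma)\le C\kappa^2r_n .
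$$
Since $\langle\hat p_1(\cdot,z),f_0\rangle\le\mathrm{OPT}_1(f_0)$, Lemma 2.3 and (4.2) show that the regret, averaged over $\theta$, is at least $(c\kappa-C\kappa^2)r_n$. Fix $\kappa$ small. ∎

**Proof of Theorem 3.1.** Let $\mathbb B$ be the open unit ball. We use two classes of functions.

- $\mathcal L$ consists of the $1$-Lipschitz functions vanishing outside $\mathbb B$.
- $\mathcal G$ consists of the functions $V\cdot\nabla u$, where $V$ is a $1$-Lipschitz vector field vanishing outside $\mathbb B$, and $u$ is convex and $1$-Lipschitz on $\mathbb R^m$.

For membership in $\mathcal G$, it suffices that $u$ be $1$-Lipschitz on an open convex set outside which $V$ vanishes. Indeed, we can replace $u$ by the supremum of its tangent planes on that set. The elements with smooth $u$ are dense in $\mathcal G$ in $L^1$.

Put $U_T\varphi=|T|^{1/m-1}\varphi\circ T^{-1}$. Then $U_TU_S=U_{TS}$ and $\|U_T\varphi\|_1=|T|^{1/m}\|\varphi\|_1$.

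*Claim.* There are a constant $C_*$ and a countable family $\mathcal S$ of affine maps with $\sum_{S\in\mathcal S}|S|^2\le\frac12$ such that every $V\cdot\nabla u\in\mathcal G$ with smooth $u$ has an $L^1$ expansion
$$
V\cdot\nabla u=C_*\ell+\sum_\nu a_\nu U_{S_\nu}\varphi_\nu,\qquad \ell\in\mathcal L,\quad\varphi_\nu\in\mathcal G,\quad S_\nu\in\mathcal S,\quad\sum_\nu|a_\nu|\le\tfrac12 .
$$

We will choose a small $\rho$ and then a large $\Lambda$. In Steps 1–3, constants depend on neither.

We first record that a smooth convex function in any dimension $b\ge1$ satisfies
$$
\sup_{|y-x|\le r}|\nabla u(y)-\nabla u(x)|\le Cr^{1-b}\int_{B(x,4r)}\Delta u.\tag{4.3}
$$
To see this, subtract the tangent plane at $x$, so that $u\ge0=u(x)$. The tangent plane at $y$ shows that $u\ge r|\nabla u(y)|$ on a fixed fraction of $\partial B(x,4r)$. Everywhere on that sphere, the radial derivative is at least $u/(4r)\ge0$. The divergence theorem gives (4.3).

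*Step 1: remove a Lipschitz part.* Consider the closed set
$$
F=\{x:|\nabla u(y)-\nabla u(x)|\le\Lambda|y-x|\text{ for all }y\}.
$$
If $x\notin F$, then (4.3) gives $\int_{B(x,4r)}\Delta u\ge c\Lambda r^m$ for some $r<2/\Lambda$. Since $\int_{B(0,3)}\Delta u\le C$, the Hardy–Littlewood maximal inequality gives $|B(0,2)\setminus F|\le C/\Lambda$.

We use the Whitney decomposition and extension (Stein, 1970, Chapter VI). The complement of $F$ is a union of dyadic cubes $Q$ with disjoint interiors, centers $x_Q$ and diameters $r_Q$, where $r_Q\le\operatorname{dist}(Q,F)\le4r_Q$. There is a partition of unity $\chi_Q$ with $|\nabla\chi_Q|\le C/r_Q$, supported in the cubes $\frac98Q$, which have bounded overlap.

Let $c_Q$ be the value of $\nabla u$ at a point of $F$ nearest to $Q$. The field $G$ that equals $\nabla u$ on $F$ and $\sum_Q\chi_Qc_Q$ elsewhere is $C\Lambda$-Lipschitz and bounded by one. We have
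$$
V\cdot\nabla u=V\cdot G+\sum_Q\chi_QV\cdot(\nabla u-c_Q),\qquad V\cdot G\in C\Lambda\mathcal L .
$$
Only cubes for which $\frac98Q$ meets $\mathbb B$ contribute. These satisfy $r_Q\le C\Lambda^{-1/m}$ and lie in $B(0,2)\setminus F$. Hence $\sum_Qr_Q^m\le C/\Lambda$.

Put $T_Qy=x_Q+r_Qy$, $V_Q=(\chi_QV)\circ T_Q$, and
$$
u_Q(y)=\frac{u(T_Qy)-u(x_Q)-r_Q\,c_Q\cdot y}{8\Lambda r_Q^2}.
$$
Then $V_Q$ is $C$-Lipschitz and vanishes outside $\mathbb B$. By the definition of $F$, we have $|\nabla u_Q|\le1$ on $B(0,3)$. The term of $Q$ equals
$$
a_Q\,U_{T_Q}(V_Q\cdot\nabla u_Q),\qquad a_Q=8\Lambda r_Q^m,\qquad\sum_Qa_Q\le C,\tag{4.4}
$$
and $V_Q\cdot\nabla u_Q\in C\mathcal G$. It remains to reduce the total coefficient from $C$ to $\frac12$.

*Step 2: few cubes are thick.* Call $Q$ *thick* if the convex hull of $\nabla u_Q(B(0,3))$ contains a ball $B(w,\rho^2)$. In that case the tangent planes on $B(0,3)$ give
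$$
u_Q(y)\ge w\cdot y+\rho^2|y|-6\qquad\text{for all }y.
$$
For $|w'-w|\le\rho^2/2$, the function $u_Q(y)-w'\cdot y$ vanishes at the origin and is positive for $|y|>12/\rho^2$. It therefore has a minimizer with $|y|\le12/\rho^2$, at which $\nabla u_Q=w'$. Undoing the scaling,
$$
\int_{B(x_Q,12r_Q/\rho^2)}\det\nabla^2u\ge c(\rho^2\Lambda r_Q)^m .
$$
So the maximal function of $\det\nabla^2u$ is at least $c\rho^{4m}\Lambda^m$ on $Q$.

On the other hand, $\int_{\mathbb R^m}\det\nabla^2u=|\nabla u(\mathbb R^m)|\le|\mathbb B|$. The maximal inequality gives
$$
\sum_{Q\text{ thick}}a_Q\le C\rho^{-4m}\Lambda^{1-m}.\tag{4.5}
$$

*Step 3: cut the other cubes into tubes.* If $Q$ is not thick, John's ellipsoid theorem places the convex hull in a slab of width $C\rho^2$. Rotate coordinates, using a rotation from a fixed finite set that depends only on $\rho$. We may then assume
$$
|\partial_mu_Q-\vartheta|\le C\rho^2\quad\text{on }B(0,3),\qquad\text{for some }|\vartheta|\le1.
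$$
Write $y=(y',y_m)$ and $\bar u(y')=u_Q(y',0)$.

Let $H_\nu(y')$ be the tensor hat functions at the nodes $\nu\in\rho\mathbb Z^{m-1}$. They form a partition of unity. Keep the $O(\rho^{1-m})$ of them whose supports meet the unit ball, and set
$$
o_\nu=\rho+\sup_{|y'-\nu|\le(m+1)\rho}|\nabla\bar u(y')-\nabla\bar u(\nu)| .
$$
Apply (4.3) to $\bar u$ in dimension $m-1$. The balls involved have bounded overlap and lie in $\{|y'|\le2\}$, where $\int\Delta\bar u\le C$. Hence $\sum_\nu o_\nu\le C\rho^{2-m}$.

Define
$$
u_\nu(y)=u_Q(y)-\bar u(\nu)-\nabla\bar u(\nu)\cdot(y'-\nu)-\vartheta y_m .
$$
For $|y'-\nu|\le(m+1)\rho$ and $|y_m|\le1$, we have $|u_\nu|\le C\rho^2+C\rho o_\nu\le C\rho o_\nu$. By convexity in $y'$, on the tube $(\nu+(-\rho,\rho)^{m-1})\times(-1,1)$ we get
$$
|\nabla_{y'}u_\nu|\le Co_\nu,\qquad|\partial_mu_\nu|\le C\rho o_\nu .
$$
Moreover,
$$
V_Q\cdot\nabla u_Q=V_Q\cdot\sum_\nu H_\nu\,(\nabla\bar u(\nu),\vartheta)+\sum_\nu H_\nu V_Q\cdot\nabla u_\nu.\tag{4.6}
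$$

The first term is $C/\rho$-Lipschitz. Its contribution to (4.4) is $C\Lambda/\rho$-Lipschitz and vanishes wherever $\chi_QV$ does. By bounded overlap, the sum of these contributions over $Q$ belongs to $(C\Lambda/\rho)\mathcal L$.

For the remaining terms, let $R_\nu(w)=(\nu+\sqrt m\,\rho w',\ \sqrt m\,w_m)$. This maps the cube inscribed in $\mathbb B$ onto the tube. On that cube, $u_\nu\circ R_\nu$ is $C\rho o_\nu$-Lipschitz. The field $(\nabla R_\nu)^{-1}(H_\nu V_Q)\circ R_\nu$ is $C/\rho$-Lipschitz and vanishes outside the cube. The chain rule and $|R_\nu|\asymp\rho^{m-1}$ give
$$
H_\nu V_Q\cdot\nabla u_\nu\in Co_\nu\,\rho^{(m-1)^2/m}\,U_{R_\nu}\mathcal G .
$$
These coefficients sum to at most $C\rho^{2-m+(m-1)^2/m}=C\rho^{1/m}$.

By (4.4)–(4.6), the total coefficient of the terms from $\mathcal G$ is at most
$$
C\rho^{1/m}+C\rho^{-4m}\Lambda^{1-m}.
$$
Since $m\ge2$, this is at most $\frac12$ if we take $\rho$ small and then $\Lambda$ large.

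Let $\mathcal S$ consist of the maps $T_Q$ and $T_QOR_\nu$. Here $Q$ is any dyadic cube in $B(0,2)$ of diameter at most $C\Lambda^{-1/m}$, and $O$ is one of the fixed rotations. There are $O(r^{-m})$ cubes of diameter $r$. So $\sum_S|S|^2\le C(\rho)/\Lambda\le\frac12$ for large $\Lambda$. This proves the claim.

*Step 4: absorb the remainder.* Put
$$
Z(T)=\sup_{\varphi\in\mathcal G}|\langle U_T\varphi,g\rangle|,\qquad Y(T)=\sup_{\ell\in\mathcal L}|\langle U_T\ell,g\rangle| .
$$
The claim and the $L^1$ scaling give
$$
Z(T)\le C_*Y(T)+\tfrac12\sup_{S\in\mathcal S}Z(TS),\qquad Z(T)\le C|T|^{1/m}\|g\|_\infty .
$$
Let $T_0=2\sqrt m\,I$. Let $\mathcal T_\delta$ consist of all products $T=T_0S_1\cdots S_r$ with $r\ge0$, $S_i\in\mathcal S$ and $|T|\ge\delta^m$. The sum of $|T|^2$ over all products is at most $2|T_0|^2$, so $\mathcal T_\delta$ has at most $C\delta^{-2m}$ elements.

If $T\in\mathcal T_\delta$, then either $TS\in\mathcal T_\delta$ or $Z(TS)\le C\delta\|g\|_\infty$. Maximizing over $T$ and rearranging gives
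$$
\max_{\mathcal T_\delta}Z\le2C_*\max_{\mathcal T_\delta}Y+C\delta\|g\|_\infty .
$$
Multiplying $p=x\cdot\nabla u-u$ by a fixed cutoff equal to one on $[0,1]^m$ shows that $\|g\|_{\mathcal P}\le C(Z(T_0)+Y(T_0))$.

It remains to bound $Y(T)$. The cosine coefficients of $\ell\in\mathcal L$ satisfy $\sum_\omega(1+|\omega|^2)\hat\ell_\omega^2\le C$, and
$$
\langle U_T\ell,g\rangle=|T|^{1/m}\sum_\omega\hat\ell_\omega\langle g,e_{T,\omega}\rangle .
$$
Let $l^*$ be the largest $l$ with $h_{T,l}\ge\delta$. By Cauchy–Schwarz and Bessel's inequality, the frequencies with $|\omega|_\infty\ge2^{l^*}$ contribute at most $C\delta\|g\|_\infty$. Grouping the others into dyadic blocks bounds their contribution by $C(\sum_{l\le l^*}h_{T,l}^2|A_{T,l}\,g|^2)^{1/2}$. ∎

**Proof of Theorem 3.2.** Fix $z$. Theorem 3.1 and the choice of $\hat f$ give
$$
\|(\hat f-f)(\cdot,z)\|_{\mathcal P}\le CD_z(f(\cdot,z))+C\delta .
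$$
The left side is also at most $mL$. So it suffices to show that $D_z(f(\cdot,z))\le C\delta$ with probability at least $1-1/n$.

Fix $T$ and $l$, and write $h=h_{T,l}$, $t=t(h)$ and $\sigma^2=1/(n|T|t^{d'})$. In the critical case $\epsilon(h)=n^{-1/m}$, so (2.1) reads
$$
t^\alpha\asymp2^{lm/2}\sigma\asymp n^{-1/m}/h.\tag{4.7}
$$
By (3.1), the bias of $\hat A_{T,l}(z)$ has norm at most $C\|f-\Pi'_tf\|_\infty\le Ct^\alpha$. This is the only use of smoothness, and the bias is zero when $k=1$.

The vector $\hat A_{T,l}(z)\in\mathbb R^{2^{lm}}$ is an average of $n$ independent vectors. Each has norm at most $C2^{lm/2}n\sigma^2$, and variance at most $Cn\sigma^2$ in every direction. In particular,
$$
\mathbb E|\hat A_{T,l}-\mathbb E\hat A_{T,l}|\le C2^{lm/2}\sigma.
$$
Apply Talagrand's inequality (Bousquet, 2002) to the supremum over unit vectors. With probability at least $1-e^{-y}$,
$$
|\hat A_{T,l}-\mathbb E\hat A_{T,l}|\le C\big(2^{lm/2}\sigma+\sigma\sqrt y+2^{lm/2}\sigma^2y\big).
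$$
There are polynomially many pairs $(T,l)$. Taking $y=C\log n$ makes this hold for all of them with probability at least $1-1/n$.

Since $h\ge\delta$, (4.7) gives $2^{lm/2}\sigma\sqrt y\le C$. So the third term is at most a constant times the second, and
$$
h_{T,l}\,|\hat A_{T,l}(z)-A_{T,l}f(\cdot,z)|\le Cn^{-1/m}\big(1+2^{-lm/2}\sqrt{\log n}\big).
$$
For each $T$ there are at most $C\log n$ values of $l$. Summing squares gives $D_z(f(\cdot,z))^2\le Cn^{-2/m}\log n=C\delta^2$. Lemma 2.1 completes the proof. ∎
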